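# How often should a hybrid Inexact Restoration method ignore its merit function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general-purpose Inexact Restoration method of Birgin, Bueno, and Martínez inserts $N_k$ steps that ignore the merit function before its $k$-th safeguarded step. The schedule $\{N_k\}$ is left to the user. We determine its effect on equality constrained problems with locally Lipschitz second derivatives, along runs that satisfy standard boundedness, rank, restoration, and model convexity assumptions. A KKT limit point is guaranteed if and only if the schedule contains arbitrarily long strings of zeros. At solutions that satisfy the linear independence and second-order sufficient conditions, we find for every schedule the worst-case number of correct digits after $k$ iterations, up to constant factors. For single steps inserted at the iterations $\lceil\tau^i\rceil$, with $\tau>1$, R-superlinear convergence to such solutions is guaranteed if and only if $\tau\le4$. If, in addition, some linear combination of the constraint Hessians is positive definite at the solution, every schedule with infinitely many nonzero terms gives quadratic convergence.

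**Key words:** Nonlinear programming, Inexact Restoration, hybrid methods, sharp Lagrangian, rate of convergence.

## 1 Introduction

Inexact Restoration (IR) methods alternate a move towards the feasible set with a move along a tangent approximation of it. See [3, 4, 7, 12, 13]. In [2], Birgin, Bueno, and Martínez built general-purpose IR algorithms from Newtonian versions of these moves. Their *semilocal* algorithm tests each move separately and converges quadratically near a nondegenerate minimizer. Their *global* algorithm ties the two moves together with a sharp Lagrangian merit function.

The most robust method in their experiments was a *hybrid*. Before the $k$-th global step, it tries $N_k$ semilocal steps and keeps the best result if the KKT residual has improved. The method is defined for an arbitrary sequence $\{N_k\}$, which we call the *schedule*. Only one schedule was tested, consisting of one hundred semilocal steps at the beginning and none afterwards. Here we ask which schedules preserve global convergence, and what speed each schedule guarantees.

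We answer both questions, under Assumptions R and S below.

1. Every run has a KKT limit point if the schedule contains arbitrarily long strings of zeros. Every other schedule fails on a smooth problem in two variables. Thus the global convergence asserted in the conclusions of [2] holds for the schedule tested there, but not for the whole family.
2. The worst-case number of correct digits after $k$ iterations is proportional to a number $A_k$ that obeys an explicit recursion. One might expect an isolated semilocal step to double the number of digits. In fact, it guarantees two doublings, and no more. For this reason single semilocal steps at the iterations $1,4,16,\dots$ give R-superlinear convergence, while the iterations $1,5,25,\dots$ do not suffice.
3. Under a curvature condition that holds for spheres and orthogonality constraints, one sufficiently late semilocal step makes all later line searches accept the unit step. Without such a step, convergence may be linear, and its Q-factor is then one of $1/2,3/4,7/8,\dots$.

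Line-search IR methods were proved globally convergent in [7] and, with the sharp Lagrangian of [12], in [4]. Complexity bounds were given in [5]. The positive part of our global theorem adapts those arguments. Local rates of IR without a merit function were obtained in [2, 3, 8], and filter methods were studied in [10]. The rejection of good steps by a nonsmooth merit function is the Maratos effect [11], and Yuan [16] showed that it can reduce a trust-region method to linear convergence. Known remedies include second-order corrections [14], the watchdog technique [6], modified line searches [1, 15], and comparison with a record value of the residual [9]. These change the step or the acceptance rule, whereas we keep both as in [2]. The closest precedent for item 3 is due to Panier and Tits [15], whose nonmonotone search needs corrections only in early iterations. In our case the later searches are monotone. We know of no earlier analysis of general schedules, or of matching upper and lower rates for them.

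As in the implementation of [2], the problem is

$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, with $m<n$, have locally Lipschitz second derivatives. The Lagrangian, the merit function, and the residual are

$$L(x,\lambda)=f(x)+\lambda^Th(x),\qquad \Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)\|h(x)\|,$$

$$\gamma(x,\lambda)=\max\{\|\nabla L(x,\lambda)\|_\infty,\|h(x)\|_\infty\}.$$

Section 2 states the algorithm. Sections 3 and 4 treat its global and local convergence. Section 5 applies the results to particular schedules, and Section 6 contains conclusions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $A^\dagger$ for the pseudoinverse, and $\nabla h=(h')^T$. Derivatives of $L$ are taken with respect to $x$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants for large $k$.

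## 2 The hybrid algorithm

Both kinds of step start from a pair $(x,\lambda)$ and use the following computations.

*Restoration.* Let $s=-h'(x)^\dagger h(x)$. The restored point $y$ is the first of $x+s,\ x+s/2,\dots$ that satisfies $\|h(y)\|\le\|h(x)\|$.

*Tangent direction.* Choose $\sigma\ge0$ so that $H=\nabla^2L(y,\lambda)+\sigma I$ is positive definite on $\ker h'(y)$, taking $\sigma=0$ whenever possible. Obtain $(d,\lambda^+)$ from

$$Hd+\nabla f(y)+\nabla h(y)\lambda^+=0,\qquad h'(y)d=0. \tag{2}$$

A *semilocal step* maps $(x,\lambda)$ to $(y+td,\lambda^+)$, where $t$ is the first of $1,1/2,1/4,\dots$ such that $L(y+td,\lambda)\le L(y,\lambda)$.

**Algorithm 2.1.**

The data are $(x^0,\lambda^0)$, a schedule $\{N_k\}$ of nonnegative integers, $c_1,c_2,\theta_{-1}\in(0,1)$, $\alpha\in(0,1/2)$, and $c_{\rm big}>0$. Set $k\leftarrow0$.

**Step 1.** *Semilocal steps*

Perform $N_k$ semilocal steps from $(x^k,\lambda^k)$. If one of the resulting pairs has a residual smaller than $\gamma(x^k,\lambda^k)$, let $(\bar x^k,\bar\lambda^k)$ be one with the least residual. Otherwise let $(\bar x^k,\bar\lambda^k)=(x^k,\lambda^k)$. If $\|\bar\lambda^k\|>c_{\rm big}$, reset $\bar\lambda^k\leftarrow0$. If $k=0$, put $\bar\lambda^{-1}=\bar\lambda^0$.

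**Step 2.** *Restoration*

Compute the restored point $y^k$ from $\bar x^k$. Set

$$\delta_k=\|h(\bar x^k)\|-\|h(y^k)\|,\qquad r_k=\max\{c_1,\|h(y^k)\|/\|h(\bar x^k)\|\},$$

with $r_k=c_1$ if $\bar x^k$ is feasible.

**Step 3.** *Penalty parameter*

Let $\theta_k$ be the largest $\theta\in[0,\theta_{k-1}]$ such that

$$\Phi(y^k,\bar\lambda^k,\theta)\le\Phi(\bar x^k,\bar\lambda^{k-1},\theta)-\frac{1-c_2r_k}{2}\,\delta_k. \tag{3}$$

**Step 4.** *Line search*

Compute $\sigma_k$, $H_k$, $d^k$, and $\lambda^{k+1}$ by (2) at $(y^k,\bar\lambda^k)$. Let $t_k$ be the first $t$ among $1,1/2,1/4,\dots$ such that

$$L(y^k+td^k,\bar\lambda^k)\le L(y^k,\bar\lambda^k)+\alpha t\nabla L(y^k,\bar\lambda^k)^Td^k, \tag{4}$$

$$\Phi(y^k+td^k,\bar\lambda^k,\theta_k)\le\Phi(\bar x^k,\bar\lambda^{k-1},\theta_k)-\frac{1-r_k}{2}\,\delta_k. \tag{5}$$

Set $x^{k+1}=y^k+t_kd^k$, increase $k$ by one, and return to Step 1.

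**Remarks.**

1. This is Algorithm 5.1 of [2], with the rule for $r_k$ given in Section 5.3 of that paper. We omit the stopping test and the regularization used for rank-deficient Jacobians. In [2], $\lambda^0$ is a least-squares estimate. The counterexamples in Theorems 3.1 and 4.1 use $\lambda^0=0$, which agrees with that estimate.
2. We call Steps 2–4 a *global step*. The global algorithm of [2] is the case $N_k\equiv0$. A step of either kind is a *unit step* if $t=1$, and is *damped* otherwise.

## 3 Global Convergence

A run will be called *regular* if it satisfies the following version of Assumptions A1 and A2 of [2].

**Assumption R.** *All steps are well defined, and the points $\bar x^k$ and $y^k$ lie in a compact set on which $h'$ has rank $m$. The sequence $\{\sigma_k\}$ is bounded. There are $r<1$ and $\sigma_{\min}>0$ such that $r_k\le r$ and $(d^k)^TH_kd^k\ge\sigma_{\min}\|d^k\|^2$ for all $k$.*

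**Lemma 3.1.** *In a regular run, $\{d^k\}$ and $\{(x^k,\lambda^k)\}$ are bounded, and there are $\bar\theta,\bar t>0$ such that $\theta_k\ge\bar\theta$ and $t_k\ge\bar t$ for all $k$.*

*Proof.* By (2),

$$\nabla L(y^k,\bar\lambda^k)^Td^k=\nabla f(y^k)^Td^k=-(d^k)^TH_kd^k\le-\sigma_{\min}\|d^k\|^2.$$

So $d^k$ and $x^{k+1}$ are bounded. The rank condition and (2) then bound $\lambda^{k+1}$.

Put $\kappa_k=\|h(\bar x^k)\|$ and $\Delta_k=L(y^k,\bar\lambda^k)-L(\bar x^k,\bar\lambda^{k-1})$. Since $\|y^k-\bar x^k\|=O(\kappa_k)$, there is $C_1$ such that

$$|\Delta_k|\le C_1\kappa_k,\qquad (1-r)\kappa_k\le\delta_k\le\kappa_k. \tag{6}$$

Condition (3) can be written as

$$\theta(\Delta_k+\delta_k)\le\frac{1+c_2r_k}{2}\,\delta_k. \tag{7}$$

It holds whenever $\theta\le(1-r)/(2C_1+2)$, which gives $\bar\theta$.

For some $C_2>0$ and all $t\in(0,1]$, Taylor's formula gives

$$L(y^k+td^k,\bar\lambda^k)\le L(y^k,\bar\lambda^k)-t(d^k)^TH_kd^k+C_2t^2\|d^k\|^2,$$

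$$\|h(y^k+td^k)\|\le\|h(y^k)\|+C_2t^2\|d^k\|^2.$$

If $t\le\min\{1-\alpha,\bar\theta\}\sigma_{\min}/C_2$, then (4) holds and the move from $y^k$ does not increase $\Phi(\cdot,\bar\lambda^k,\theta_k)$. Together with (3), this implies (5). ∎

**Theorem 3.1.**

*(a) For every regular run there is $C$ such that, whenever $N_k=0$ on a set $K$ of $G$ consecutive indices,*

$$\min_{k\in K}\gamma(x^{k+1},\lambda^{k+1})\le C/\sqrt G. \tag{8}$$

*Hence, if the schedule contains arbitrarily long strings of zeros, every regular run has a limit point that is a KKT pair.*

*(b) If the strings of zeros have bounded length, there is a $C^\infty$ problem with $n=2$, $m=1$, $f(x)=\|x\|^2/2$, and $\nabla h$ nowhere zero, on which a regular run has no KKT limit point.*

*Proof.* (a) Let $M$ bound $|L(x,\lambda)|+\|h(x)\|$ for $\|\lambda\|\le c_{\rm big}$ and $x$ in a ball containing the iterates. On this set, $\Phi(x,\lambda,\theta)+M\theta$ is nondecreasing in $\theta\in[0,1]$ and takes values in $[0,3M]$. Define

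$$\Psi_k=\Phi(x^k,\bar\lambda^{k-1},\theta_{k-1})+M\theta_{k-1}.$$

For $k\in K$ we have $\bar x^k=x^k$. Therefore (4)–(6) give

$$\Psi_{k+1}\le\Psi_k-\tfrac12(1-r)^2\kappa_k,$$

$$L(x^{k+1},\bar\lambda^k)\le L(x^k,\bar\lambda^{k-1})+C_1\kappa_k-\alpha\bar t\sigma_{\min}\|d^k\|^2.$$

Summing the first inequality and then the second, we bound $\sum_{k\in K}(\kappa_k+\|d^k\|^2)$ independently of $K$. Some term of this sum is thus $O(1/G)$. Since $\nabla L(y^k,\lambda^{k+1})=-H_kd^k$, we have $\gamma(x^{k+1},\lambda^{k+1})=O(\kappa_k+\|d^k\|)$, and (8) follows.

(b) Suppose that every string of zeros has length less than $G$, and put $\eta=2^{-G-2}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[2\eta,\infty)$. Define

$$h(x)=\chi(x_1)\,\eta\,(x_1-1)+(1-\chi(x_1))\arctan x_2 .$$

Where $\chi<1$ we have $\partial h/\partial x_2\ne0$. Where $\chi=1$ we have $\chi'=0$ and $\partial h/\partial x_1=\eta$. So $\nabla h$ never vanishes.

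Let $P=(0,0)$ and $Q_j=(2^{-j},0)$ for $0\le j\le G$. The points $Q_j$ are feasible and are not KKT points. Restoration sends $P$ to $Q_0$. At $(Q_j,0)$, system (2) gives $d=-Q_j$ and $\lambda^+=0$. Thus, with zero multiplier, a semilocal step from $P$ or from any $Q_j$ ends at $(P,0)$. Moreover,

$$\gamma(P,0)=\eta<2^{-j}=\gamma(Q_j,0).$$

Consequently, from any of these points Step 1 returns $P$ whenever $N_k\ge1$.

Start at $(P,0)$. Step 3 produces $\theta_0>0$ with

$$\Phi(Q_0,0,\theta_0)\le\Phi(P,0,\theta_0)-\tfrac12(1-c_1c_2)\eta .$$

This value satisfies (3) at every later visit to $P$ or to a point $Q_j$, so it never changes. The merit values at $P,Q_0,Q_1,\dots,Q_G$ are strictly decreasing.

In a global step from $P$, the trial $t=1$ returns to $P$ and violates (5). The trial $t=1/2$ gives $Q_1$ and is accepted. In a global step from $Q_j$, with $j<G$, the trial $t=1$ increases the merit function, and $t=1/2$ is accepted and gives $Q_{j+1}$. At most $G-1$ consecutive iterations have $N_k=0$, so $x^k\in\{Q_1,\dots,Q_G\}$ for all $k\ge1$. The run is regular, with $r_k=c_1$ and $H_k=I$. ∎

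## 4 Local Convergence

**Assumption S.** *The pair $(x^*,\lambda^*)$ satisfies the KKT conditions of (1), $J=h'(x^*)$ has rank $m$, $W=\nabla^2L(x^*,\lambda^*)$ is positive definite on $\ker J$, and $\|\lambda^*\|<c_{\rm big}$.*

This assumption is in force throughout the section. Let $\Pi$ be the orthogonal projector onto $\ker J$, and define $q:\mathbb R^n\to\mathbb R^m$ by

$$q_i(v)=\tfrac12v^T\nabla^2h_i(x^*)v .$$

For a step from $(x,\lambda)$ to $(x^+,\lambda^+)$ we write

$$e=x-x^*,\qquad \varepsilon=\|e\|+\|\lambda-\lambda^*\|,$$

and similarly $e^+,\varepsilon^+$. The same quantities at $(x^k,\lambda^k)$ are $e^k,\varepsilon_k$. In a global step, $\lambda^-,\theta^-,\theta$ stand for $\bar\lambda^{k-1},\theta_{k-1},\theta_k$, and $\omega=\varepsilon+\|\lambda^--\lambda^*\|$.

We fix $\bar\theta\in(0,1/2]$ and consider global steps with $\theta^-\ge\bar\theta$. The constants in the one-step estimates depend only on $\bar\theta$, the scalar parameters of the algorithm, $\lambda^*,J,W,q$, and Lipschitz constants for the second derivatives on a fixed ball about $x^*$. The same applies to the meaning of "small".

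### 4.1 Unit and damped steps

The first lemma collects Newtonian estimates of the kind used in [2, 3].

**Lemma 4.1.** *If $\varepsilon$ is small, then $y=x+s$, $\sigma=0$, and, for $t\in(0,1]$,*

$$s=-(I-\Pi)e+O(\|e\|^2),\qquad s=O(\|h(x)\|),\qquad h(y)=q(s)+O(\|e\|\|s\|^2), \tag{9}$$

$$d=-\Pi e+O(\varepsilon\|e\|),\qquad \lambda^+-\lambda^*=O(\varepsilon\|e\|), \tag{10}$$

$$L(y+td,\lambda)-L(y,\lambda)=-(t-t^2/2)\,d^TWd+O(\varepsilon t\|d\|^2), \tag{11}$$

$$h(y+td)=h(y)+t^2q(d)+O(\varepsilon\|d\|^2). \tag{12}$$

*Moreover, $d^TWd$ is at least a fixed positive multiple of $\|d\|^2$, condition (4) holds for all $t\in(0,1]$, and semilocal steps are unit steps.*

*Proof.* Expansion of $h$ and $(h')^\dagger$ gives (9) for the point $x+s$. In particular $h(x+s)=O(\|h(x)\|^2)$, so that point is accepted. The assertions about $\sigma$ and $d^TWd$ follow from Assumption S by continuity.

We have $y-x^*=\Pi e+O(\|e\|^2)$ and $H=W+O(\varepsilon)$. Hence $(-\Pi e,\lambda^*)$ satisfies (2) with residual $O(\varepsilon\|e\|)$. The matrix of that system has a uniformly bounded inverse, which proves (10). Taylor's formula and (2) give (11) and (12). The last two assertions follow from (11), since $t-t^2/2\ge t/2$ and $\alpha<1/2$. ∎

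We record two consequences. First, $e^+=(1-t)\Pi e+O(\varepsilon\|e\|)$, so for some $C_0\ge1$,

$$\varepsilon^+\le(1-t)\varepsilon+C_0\varepsilon^2. \tag{13}$$

Second, if $h(x)=O(\|e\|^2)$, then $s=O(\|e\|^2)$ and

$$d=-e+O(\varepsilon\|e\|),\qquad e^+=(1-t)e+O(\varepsilon\|e\|),\qquad h(x^+)=t^2q(e)+O(\varepsilon\|e\|^2). \tag{14}$$

The next lemma shows that infeasibility at $x$ makes long tangent steps easier to accept. Put $\mu=(1-c_1)/2$ and $\mu_0=c_1(1-c_2)/4$.

**Lemma 4.2.** *There are $c_0,\hat t>0$ such that every global step with small $\omega$ has the following properties.*

*(a) $\theta\ge\bar\theta$. If $h(x)\ne0$, then $1-\theta-\mu\ge\mu_0$.*

*(b) A trial value $t\in(0,1]$ satisfies (4) and (5) if and only if*

$$(1-\theta)t^2\|q(d)\|-\theta(t-t^2/2)\,d^TWd\le(1-\theta-\mu)\|h(x)\|+R(t), \tag{15}$$

*where $R(t)=O\big(\omega(\|d\|^2+\|h(x)\|)\big)$ uniformly in $t$. The accepted value is at least $\hat t$.*

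*(c) If the step is damped, then $e\ne0$, (14) holds, and*

$$\|q(d)\|\ge c_0\|d\|^2,\qquad \|q(e)\|\ge c_0\|e\|^2,\qquad \|h(x)\|\le\|d\|^2/c_0. \tag{16}$$

*Proof.* By (9), $r_k=c_1$ and $\delta_k=(1+O(\omega))\|h(x)\|$. Since $\nabla L(\cdot,\lambda)=O(\varepsilon)$ between $x$ and $y$,

$$\Delta_k=L(y,\lambda)-L(x,\lambda)+(\lambda-\lambda^-)^Th(x)=O(\omega\|h(x)\|).$$

If $h(x)=0$, then $\theta=\theta^-$. Otherwise (7) gives

$$\theta=\min\{\theta^-,\ (1+c_1c_2)/2+O(\omega)\}.$$

This proves (a).

Substituting these estimates, (11), and (12) into (5) gives (15). Choose a power $\hat t$ of $1/2$ so small that $\hat t\|q(d)\|\le\bar\theta\,d^TWd/4$ for all the directions considered. At $t=\hat t$, the left-hand side of (15) is at most $-\hat t\bar\theta\,d^TWd/4$. The right-hand side is at least $\mu_0\|h(x)\|-|R(\hat t)|$. So $\hat t$ passes the test when $\omega$ is small, and (b) follows.

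If $t=1$ fails, then for some fixed $c>0$,

$$\|q(d)\|>\tfrac12\bar\theta\,d^TWd+\mu_0\|h(x)\|-|R(1)|\ge c(\|d\|^2+\|h(x)\|).$$

Hence $d\ne0$ and $h(x)=O(\|d\|^2)=O(\|e\|^2)$. Thus (14) applies, and (16) follows. ∎

**Lemma 4.3.** *A regular run that has $(x^*,\lambda^*)$ as a limit point converges to it. From some iteration on, Step 1 returns the last pair it generates when $N_k\ge1$, no multiplier is reset, and each step multiplies $\varepsilon$ by at most a fixed factor less than one. If $\varepsilon_0$ is small, the run is regular and these properties hold from the first iteration.*

*Proof.* The Jacobian of $(\nabla L,h)$ is nonsingular at $(x^*,\lambda^*)$. So, near this pair, $\gamma$ lies between two positive multiples of $\varepsilon$. By (13), each semilocal step strictly reduces $\gamma$ unless $\varepsilon=0$. This and $\|\lambda^*\|<c_{\rm big}$ give the assertions about Step 1 when $\varepsilon_k$ is small.

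In a regular run $t_k\ge\bar t$ by Lemma 3.1, and (13) gives $\varepsilon^+\le(1-\bar t/2)\varepsilon$ for small $\varepsilon$. The first part follows by induction.

If $\varepsilon_0$ is small, take $\bar\theta=\min\{\theta_{-1},1/2\}$. The same induction applies with the bound $\hat t$ of Lemma 4.2, because $\omega\le2\varepsilon_0$ throughout. Assumption R then follows from Lemma 4.1. ∎

We now regard the run as a single sequence of steps, semilocal and global.

**Lemma 4.4.** *In a regular run converging to $(x^*,\lambda^*)$, the pattern damped, unit, damped occurs only finitely often among three consecutive steps.*

*Proof.* Consider a late occurrence, with steps starting at $x,x',x''$. The first and third steps are global, by Lemma 4.1. Lemma 4.2(c), applied to the first step, gives $e\ne0$ and

$$e'=(1-t)e+O(\varepsilon\|e\|),\qquad h(x')=O(\|e\|^2),\qquad t\le1/2 .$$

Also $\varepsilon'=O(\|e\|)$ by (10). So (14) applies to the second step, and

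$$\|h(x'')\|=(1-t)^2\|q(e)\|+O(\varepsilon\|e\|^2)\ge\tfrac18c_0\|e\|^2 .$$

On the other hand, (10) and (13) give $d''=O(\varepsilon'^2)=O(\|e\|^2)$. Since the third step is damped, (16) yields $h(x'')=O(\|e\|^4)$. This is a contradiction for small $e$. ∎

In the opposite direction, damping can sustain itself for as long as no semilocal step intervenes.

**Lemma 4.5.** *Suppose that a unit vector $v\in\ker J$ satisfies*

$$(1-c_1)\|q(v)\|>v^TWv. \tag{17}$$

*For every sufficiently small $\rho>0$ there is $\omega_0>0$ with the following property. If a global step starts with $\omega\le\omega_0$ and*

$$0<\|h(x)\|\le(1+\rho)\|q(e)\|,\qquad \big\|e/\|e\|-v\big\|\le\rho, \tag{18}$$

*then this step and all subsequent steps before the next semilocal one are damped. At their end points, $\|e/\|e\|-v\|\le2\rho$.*

*Proof.* Consider a global step with $\omega\le2\omega_0$ that satisfies the first condition in (18), and the second with $2\rho$ in place of $\rho$. Then (14) holds. If $t=1$ were accepted, (15) and $0<1-\theta-\mu<1$ would give

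$$(\mu-\rho)\|q(e)\|\le\tfrac12e^TWe+O(\omega\|e\|^2).$$

For small $\rho$ and $\omega_0$ this contradicts (17). Hence $\hat t\le t\le1/2$. Since $q(v)\ne0$ and $t\le1-t$, (14) gives

$$0<\|h(x^+)\|\le(1+O(\varepsilon))\|q(e^+)\|.$$

So the first condition in (18) is preserved if $\omega_0$ is small.

By (14), the direction of the error changes by $O(\varepsilon)$. By (13), the values of $\varepsilon$ decrease geometrically along these steps. Thus $\omega$ stays below $2\omega_0$ and the total change of direction is $O(\omega_0)$. Choosing $\omega_0$ so that this change is at most $\rho$ completes the induction. ∎

### 4.2 The worst-case rate of a schedule

By Lemma 4.4, a lone semilocal step forces a unit step in one of the two adjacent global steps. Two lone semilocal steps in consecutive iterations may share that unit step. To count these extra steps, put $p_0=1$ and, for $k\ge1$,

$$p_k=\begin{cases}1&\text{if } N_k=1\text{ and }p_{k-1}=0,\\ 0&\text{otherwise.}\end{cases}$$

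Let $w_k=N_k+p_k$ and define

$$A_0=1,\qquad A_{k+1}=2^{w_k}A_k+1,\qquad\text{so that}\qquad A_k=\sum_{j=0}^{k}2^{w_j+\dots+w_{k-1}}. \tag{19}$$

**Theorem 4.1.** *Fix any schedule and any values of the parameters.*

*(a) If a regular run has a limit point $(x^*,\lambda^*)$ that satisfies Assumption S, there is $c>0$ such that*

$$\|x^k-x^*\|+\|\lambda^k-\lambda^*\|\le\exp(-cA_k)\quad\text{for all large }k.$$

*(b) There are a problem with $n=3$, $m=1$, and Lipschitz second derivatives, a regular run converging to a pair that satisfies Assumption S, and $C>0$ such that*

$$\|x^k-x^*\|\ge\exp(-CA_k)\quad\text{for all }k.$$

*Proof of (a).* We may suppose that the solution is never reached exactly. Put $E=-\log(2C_0\varepsilon)$. By (13) and Lemma 4.3, there is $\nu\in(0,\log2]$ such that every late damped step satisfies $E^+\ge E+\nu$, and every late unit step satisfies $E^+\ge2E+\nu$.

Choose $k_0$ so that $E_{k_0}\ge\nu$ and, from iteration $k_0$ on, these inequalities and the conclusions of Lemma 4.3 hold and the pattern of Lemma 4.4 is absent. Let $u_k$ be the number of unit steps in iteration $k$. For $k\ge k_0$, it equals $N_k+1$ if $t_k=1$ and $N_k$ otherwise. Then $E_{k+1}\ge2^{u_k}E_k+\nu$, and so

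$$E_k\ge\nu\sum_{j=k_0}^{k}2^{u_j+\dots+u_{k-1}}.$$

If $i>k_0$ and $p_i=1$, then $N_i=1$, and therefore $t_{i-1}=1$ or $t_i=1$. The pairs $\{i-1,i\}$ with $p_i=1$ are disjoint. Hence, for $j\ge k_0$,

$$u_j+\dots+u_{k-1}\ge w_j+\dots+w_{k-1}-1 .$$

Finally, the terms of (19) with $j<k_0$ add up to a fixed multiple of the term with $j=k_0$. Thus $E_k\ge cA_k$ for some $c>0$.

*Proof of (b).* We construct a run whose unit steps are exactly the semilocal steps and the global steps with $p_k=1$. In this prescribed pattern the first step is a unit step. Moreover, by the definition of $p_k$,

$$\text{a unit step that follows a damped one is semilocal, and is followed by another unit step.} \tag{20}$$

*The family of problems.* Write $x=(a,b,z)$. Let $\zeta:\mathbb R^2\to\mathbb R$ be smooth, equal to $1$ near the origin, and supported in the open disc of radius $1/4$. For $\beta>0$ put

$$\psi_\beta(a,b)=\beta^2a\,\zeta(a/\beta,\ b/\beta-1).$$

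This function vanishes when $a=0$. On its support, $|a|<b/3$ and $3\beta/4<b<5\beta/4$. Let $\mathcal B\subset(0,1]$ be a set whose distinct elements differ by a factor of at least two. With $\eta=(1-c_1)/8$, define

$$f(x)=\eta\Big[\frac{a^2+b^2}{2}+\frac{b^3}{3}-\sum_{\beta\in\mathcal B}\psi_\beta(a,b)\Big],\qquad h(x)=z-\frac{a^2}{2}.$$

The supports are disjoint, the $C^2$ norm of $\psi_\beta$ is $O(\beta)$, and its third derivatives are bounded independently of $\beta$. So the series converges in $C^2$, and $\nabla^2f$ has a Lipschitz constant independent of $\mathcal B$.

Assumption S holds with $x^*=0$, $\lambda^*=0$, $W=\eta\operatorname{diag}(1,1,0)$, and $q(x)=-a^2/2$. The vector $v=(1,1,0)/\sqrt2$ satisfies (17). The estimates of Section 4.1 hold uniformly in $\mathcal B$. Fix $\rho\le1/20$ in Lemma 4.5, and start from $x^0=(0,b_0,0)$ and $\lambda^0=0$, with $b_0>0$ small. By Lemma 4.3, the run is regular, stays close to the solution, and converges to it, whatever $\mathcal B$ is.

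*The possible steps.* The third row of (2) gives $\lambda^+=0$ at every step. The first two rows then say that the $(a,b)$ part of $d$ is the Newton direction for $f$ in these two variables. Restoration never changes $b$. Put $\varphi(b)=b^2/(1+2b)$.

(i) Suppose that $x=(0,b,z)$ with $b>0$; we call this an *axis point*. Then $y=(0,b,0)$, and

$$y+d=\begin{cases}(0,\varphi(b),0)&\text{if $(0,b)$ lies outside all the supports},\\ (b^2,\varphi(b),0)&\text{if } b\in\mathcal B.\end{cases}$$

In both cases $\|q(d)\|\le b^4/2$ and $\|d\|\ge b/2$. By (16), the step is a unit step even if it is global. In the second case the new point satisfies $\|h\|=\|q\|>0$, and its direction is $v+O(b)$. So it satisfies (18).

(ii) From such a point, all global steps before the next semilocal step are damped, by Lemma 4.5. The iterates have directions within $1/10$ of $v$; we call them *slow points*. These points, their restored points, and their trial points with $t\le1/2$ all satisfy $a>b/2>0$. They therefore lie outside every possible support. The trial point with $t=1$ has first coordinates $(0,\varphi(b))$. In particular, a semilocal step from a slow point ends at an axis point.

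*The choice of $\mathcal B$.* We build $\mathcal B$ along with the run. When a step is about to start at an axis point, we put its coordinate $b$ in $\mathcal B$ if and only if the following step is prescribed to be damped.

This procedure is consistent. The coordinate $b$ decreases along the run, and every unit step at least halves it. So the support introduced at an axis point contains no other axis point of the run. Nor does it change earlier steps. Their directions were computed outside that support, and their function values were taken where $a=0$ or $a>b/2$. Step 1 returns its last pair in any case, by Lemma 4.3.

Now (i), (ii), and (20) show by induction that the run follows the prescribed pattern. A block of damped steps takes place at slow points. If it ends, it is followed by a semilocal step, which lands on the axis. The next step is prescribed to be a unit step, and the run takes unit steps from axis points until (i) is used to begin the next damped block.

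*The rate.* A unit step gives $b^+=\varphi(b)\ge b^2/2$, and a damped step gives $b^+=(1-t)b+t\varphi(b)\ge b/2$. If $b_k$ is the second coordinate of $x^k$ and $F_k=\log(2/b_k)$, it follows that

$$F_{k+1}\le2^{w_k}F_k+\log2 .$$

Since $F_0\ge\log2$, (19) gives $F_k\le F_0A_k$. Hence $\|x^k\|\ge b_k\ge\exp(-F_0A_k)$. ∎

### 4.3 Constraints with definite curvature

In the last example, damping resumes because some unit steps create almost no infeasibility. The following assumption excludes this.

**Assumption C.** *We have $q((I-\Pi)e)+q(\Pi e)\ne0$ for all $e\ne0$.*

It holds if some linear combination of the matrices $\nabla^2h_i(x^*)$ is positive definite. This covers systems that include a sphere or an ellipsoid. It also covers orthogonality constraints $X^TX=I$, as one sees by adding the diagonal equations.

**Theorem 4.2.** *Suppose that a regular run has a limit point that satisfies Assumptions S and C. Then one of the following alternatives holds.*

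*(a) All sufficiently late steps are unit steps, and $\{(x^k,\lambda^k)\}$ converges Q-quadratically.*

*(b) For some integer $j\ge1$ and all large $k$ we have $N_k=0$ and $t_k=2^{-j}$. Moreover, $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to1-2^{-j}$.*

*In particular, (a) holds whenever $N_k\ge1$ infinitely often. If $N_k\equiv0$ and some unit vector $v\in\ker J$ satisfies (17), then (b) holds for a nonempty open set of initial pairs.*

*Proof.* The run converges by Lemma 4.3. For a late unit step, (9), (10), and (12) give

$$h(x^+)=q((I-\Pi)e)+q(\Pi e)+O(\varepsilon\|e\|^2),\qquad e^+=O(\varepsilon\|e\|).$$

By Assumption C, $\|h(x^+)\|\ge c\|e\|^2$ for a fixed $c>0$. If the next step were damped, Lemma 4.2(c) would give $e^+\ne0$ and

$$h(x^+)=O(\|e^+\|^2)=O(\varepsilon^2\|e\|^2),$$

which is impossible. Hence one late unit step is followed by unit steps only, and (13) gives (a).

Otherwise all late steps are damped, and hence global. By (14) and $\sum\varepsilon_k<\infty$, the directions $e^k/\|e^k\|$ converge to some $v$, and $q(v)\ne0$ by (16). Applying (14) to iteration $k-1$, we get

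$$\frac{\|h(x^k)\|}{\|e^k\|^2}=\Big(\frac{t_{k-1}}{1-t_{k-1}}\Big)^2\|q(v)\|+o(1).$$

In particular $h(x^k)\ne0$. So the limit $\theta_*$ of $\{\theta_k\}$ satisfies $1-\theta_*-\mu\ge\mu_0$. After division by $\|e^k\|^2$, the test (15) takes the form $U(t)\le V(t_{k-1})+o(1)$, where

$$U(t)=(1-\theta_*)t^2\|q(v)\|-\theta_*(t-t^2/2)\,v^TWv,\qquad V(t)=(1-\theta_*-\mu)\frac{t^2\|q(v)\|}{(1-t)^2}.$$

The function $V$ is strictly increasing, and the $t_k$ belong to a finite subset of $(0,1/2]$.

Suppose that $t_k>t_{k-1}$ for a large $k$. By finiteness, $U(t_k)\le V(t_{k-1})<V(t_k)$. So the value $t_k$ passes the test at every later iteration whose predecessor used a step of at least $t_k$. By induction, all later steps are at least $t_k$. Any further increase must therefore reach a strictly larger value. There can be only finitely many increases, so $\{t_k\}$ is eventually constant. The Q-factor follows from (14), and (b) is proved.

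For the last assertion, take a feasible point close to $x^*$ on a feasible curve tangent to $v$. All infeasible points sufficiently near it satisfy (18). Lemmas 4.3 and 4.5 apply to these points, for every $\lambda^0$ close to $\lambda^*$. ∎

For example, minimize $\eta x_2$ subject to $(\|x\|^2-1)/2=0$ in the plane, with $0<\eta<c_{\rm big}$. Assumptions S and C hold, and (17) reads $\eta<(1-c_1)/2$. With the value $c_1=0.9$ selected in [2], the global algorithm converges only linearly from an open set whenever $\eta<0.05$.

## 5 Choosing a schedule

Call a schedule *safe* if every regular run, on every problem, has a KKT limit point. Call it *superlinear* if $\varepsilon_k^{1/k}\to0$ for every regular run with a limit point that satisfies Assumption S. Theorems 3.1 and 4.1 give the following characterization.

**Corollary 5.1.** *A schedule is safe if and only if it contains arbitrarily long strings of zeros. It is superlinear if and only if $A_k/k\to\infty$.*

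The second criterion is unchanged if we count semilocal steps as well. Indeed, the total number of steps before iteration $k$ is at most $k+\log_2A_k$, which is $o(A_k)$ whenever $A_k/k\to\infty$.

A schedule with finitely many nonzero terms, such as the one tested in [2], is safe but has $A_k\asymp k$. A nonzero periodic schedule is superlinear but is not safe. Geometric spacing can give both properties.

**Corollary 5.2.** *Let $\tau>1$. Put $N_k=1$ if $k=\lceil\tau^i\rceil$ for some integer $i\ge0$, and $N_k=0$ otherwise. Then every regular run reaches $\gamma\le\varepsilon_{\rm tol}$ within $O(\varepsilon_{\rm tol}^{-2})$ steps, with a constant that may depend on the run, and*

$$A_k\asymp\begin{cases}k^{\log4/\log\tau}&\text{if }\tau<4,\\ k\log k&\text{if }\tau=4,\\ k&\text{if }\tau>4.\end{cases}$$

*The schedule is thus safe for every $\tau>1$, and superlinear if and only if $\tau\le4$.*

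*Proof.* For large $k$, the first $k$ terms of the schedule contain a string of zeros of length proportional to $k$. The first assertion follows from (8).

The nonzero terms are eventually isolated, so $w_k=2N_k$ for large $k$. Hence, uniformly for $1\le j\le k$,

$$w_j+\dots+w_{k-1}=2\log_\tau(k/j)+O(1).$$

By (19), $A_k\asymp\sum_{j=1}^k(k/j)^{\log4/\log\tau}$, which gives the three cases. ∎

## 6 Conclusions

Along regular runs, the schedule of the hybrid IR method is subject to two opposite requirements. A KKT limit point is guaranteed exactly when the global algorithm is left uninterrupted for arbitrarily long periods. R-superlinear convergence to nondegenerate minimizers is guaranteed exactly when the interruptions are frequent enough that $A_k/k\to\infty$. One semilocal step at each power of two, three, or four meets both requirements, with no other change to the method of [2]. Under Assumption C these schedules give quadratic convergence.

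Some questions remain. We have not treated bounds on the variables or performed numerical experiments. Theorem 3.1(a) provides one KKT limit point, and convergence of the whole sequence is obtained only when such a point satisfies Assumption S. Finally, the objective in Theorem 4.1(b) has Lipschitz second derivatives but need not be three times differentiable at the solution. We do not know whether $4$ is also the threshold for analytic problems.

## References

[1] A. S. Berahas, R. Bollapragada, and J. Shi, Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees, arXiv:2406.11144, 2024.

[2] E. G. Birgin, L. F. Bueno, and J. M. Martínez, Assessing the reliability of general-purpose Inexact Restoration methods, *Journal of Computational and Applied Mathematics* 282, pp. 1–16, 2015. Statements and numbering refer to the preprint of April 3, 2014.

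[3] E. G. Birgin and J. M. Martínez, Local convergence of an Inexact-Restoration method and numerical experiments, *Journal of Optimization Theory and Applications* 127, pp. 229–247, 2005.

[4] L. F. Bueno, G. Haeser, and J. M. Martínez, A flexible Inexact-Restoration method for constrained optimization, *Journal of Optimization Theory and Applications* 165, pp. 188–208, 2015.

[5] L. F. Bueno and J. M. Martínez, On the complexity of an Inexact Restoration method for constrained optimization, *SIAM Journal on Optimization* 30, pp. 80–101, 2020.

[6] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, and H. C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Mathematical Programming Study* 16, pp. 1–17, 1982.

[7] A. Fischer and A. Friedlander, A new line search inexact restoration approach for nonlinear programming, *Computational Optimization and Applications* 46, pp. 333–346, 2010.

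[8] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, Some composite-step constrained optimization methods interpreted via the perturbed sequential quadratic programming framework, *Optimization Methods and Software* 30, pp. 461–477, 2015.

[9] A. F. Izmailov, M. V. Solodov, and E. I. Uskov, Combining stabilized SQP with the augmented Lagrangian algorithm, *Computational Optimization and Applications* 62, pp. 405–429, 2015.

[10] E. W. Karas, C. C. Gonzaga, and A. A. Ribeiro, Local convergence of filter methods for equality constrained non-linear programming, *Optimization* 59, pp. 1153–1171, 2010.

[11] N. Maratos, *Exact penalty function algorithms for finite dimensional and control optimization problems*, Ph.D. thesis, University of London, 1978.

[12] J. M. Martínez, Inexact-Restoration method with Lagrangian tangent decrease and new merit function for nonlinear programming, *Journal of Optimization Theory and Applications* 111, pp. 39–58, 2001.

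[13] J. M. Martínez and E. A. Pilotta, Inexact-Restoration algorithms for constrained optimization, *Journal of Optimization Theory and Applications* 104, pp. 135–163, 2000.

[14] D. Q. Mayne and E. Polak, A superlinearly convergent algorithm for constrained optimization problems, *Mathematical Programming Study* 16, pp. 45–61, 1982.

[15] E. R. Panier and A. L. Tits, Avoiding the Maratos effect by means of a nonmonotone line search I. General constrained problems, *SIAM Journal on Numerical Analysis* 28, pp. 1183–1195, 1991.

[16] Y. Yuan, An example of only linear convergence of trust region algorithms for non-smooth optimization, *IMA Journal of Numerical Analysis* 4, pp. 327–335, 1984.
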